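# Learning LLM Cascades without a Model: An Oracle Inequality for Online Pandora's Box

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the online contextual Pandora's Box model of LLM cascading, a decision-maker queries up to $A$ APIs at a cost, deploys one output, and sees the reward of that output only. Existing $\sqrt T$ regret guarantees need a correctly specified model of the distributions, or of the reservation indices and the reward. We show that no such model is needed. Let $\Pi$ be any finite class of cascades, given as black boxes. If the boxes are independent and their expected costs are bounded below by a constant, our policy satisfies
$$R_T=\widetilde O\Big(\min_{\pi\in\Pi}R_T(\pi)+\sqrt{AT\log|\Pi|}\Big),$$
where both regrets are measured against the full-information optimum. Contexts and distributions may be adversarial. When $\Pi$ contains an optimal cascade, this matches, up to logarithms, the lower bound for routing each request to a single API. The policy turns the interchange argument of index theory into a statistical test between cascades. We also show that, unless the dependence on $A$ is superpolynomial, the exponent of $T$ rises to $2/3$ if the boxes are correlated, if queries can be arbitrarily cheap, or if the best cascade must be matched with leading factor one.

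## 1. Introduction

A firm that serves requests with several LLM APIs usually does so through a *cascade*. It calls one API, inspects the answer, and then either deploys an answer or pays for another call (Chen et al. 2023). Candidate cascades are easy to write down. They may use score thresholds, agreement between answers, or a neural controller. Finding a good one is harder, because only deployed answers are rewarded.

Belloni, Chen and Wei (2026) formulate this task as an online contextual Pandora's Box problem. They obtain $\widetilde O(\sqrt T)$ regret when the reservation indices and the reward are generalized linear, the contexts are independent, and curvature and anti-concentration conditions hold. They leave open whether this rate extends to nonparametric or neural representations, and they examine misspecification only in simulations. Earlier, Atsidakou et al. (2024) asked for the weakest assumption that makes the contextual problem tractable, and proposed realizability of the reservation indices.

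This paper asks whether anything has to be modeled. A black-box cascade predicts neither indices nor rewards, and it has no opinion about outputs it would not have requested. Is it enough that some candidate is good?

For one-shot routing the answer is yes, by the EXP4 algorithm (Auer et al. 2002). For cascading, both direct approaches fall short. Treating each complete search as an arm gives regret exponential in $A$. Occasionally querying every API gives regret of order $T^{2/3}$.

### 1.1. Our Contributions

First, we prove an oracle inequality for an arbitrary class of cascades (Theorem 2). If every query costs at least $\underline c$ in expectation, then
$$R_T=\widetilde O\Big(\underline c^{-4}\min_{\pi\in\Pi}R_T(\pi)+\underline c^{-3}\sqrt{AT\log|\Pi|}\Big).$$
Nothing is assumed about $\Pi$. Applied to index rules, the theorem handles general function classes through their covering numbers, even when they are misspecified (Corollary 1). Under the cost condition, this answers the statistical question left open by Belloni et al. (2026).

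Second, we give a regret decomposition that reduces cascading to three bandit problems with $2A$ arms each (Theorem 1). The policy hands every step of the search to a freshly sampled cascade. Two consecutive steps then form a randomized experiment on which of them should have come first. A good cascade wins these experiments by an amount proportional to the regret being incurred.

Third, we prove lower bounds showing that independence, the cost condition and a leading factor above one are each necessary (Theorem 3).

Our results are statistical. The running time is linear in $|\Pi|$, and the powers of $\underline c$ in the upper and lower bounds do not match.

### 1.2. Related Literature

First, the closest work is on contextual Pandora's Box. Besides Belloni et al. (2026), Atsidakou et al. (2024) reduce the problem with realizable indices to online regression and obtain regret of order $AT^{5/6}$ for linear indices. Liu et al. (2025) obtain $\sqrt T$ regret for linear location shifts of fixed distributions. In the last two papers, opening a box reveals its reward.

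Second, for fixed distributions without contexts, $\sqrt T$ rates are due to Gatmiry et al. (2024), Agarwal et al. (2024), Liu et al. (2025), and Hu and Ghuge (2026). Gergatsouli and Tzamos (2022) allow adversarial values and approximate the total cost of a restricted benchmark. Our leading factor multiplies only the benchmark's regret, so that term vanishes when the benchmark is optimal.

Third, learning from a policy class is well understood for contextual bandits (Auer et al. 2002, Agarwal et al. 2012). In general multi-step problems it can require exponentially many samples (see Jia et al. 2023).

Finally, we borrow several ideas. The accounting by capped values is from Kleinberg et al. (2016), and interchange arguments go back to Gittins and Jones (1974). Mixing policies step by step appears in Kakade and Langford (2002). Learning from antisymmetric comparisons comes from dueling bandits (Ailon et al. 2014, Dudík et al. 2015). Our lower bounds use the familiar $T^{2/3}$ trade-off for costly observations (Alon et al. 2015).

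### 1.3. Notations

We write $[n]=\{1,\dots,n\}$ and $y^+=\max\{y,0\}$, and $\mathbb I\{\cdot\}$ is an indicator. The notation $\widetilde O$ hides powers of $\log T$. A function evaluated at a distribution over cascades means its average under that distribution. All rules are measurable.

## 2. Model

There are $A\ge2$ boxes and $T$ periods. At the start of period $t$, the environment chooses a context $x_t$ and a law for the outputs $\omega_{at}$, costs $c_{at}\in[0,1]$ and rewards $r_{at}\in[0,1]$ of the boxes. Its choice may be random and may depend on the past.

The decision-maker (DM) sees $x_t$ but not the law. Querying box $a$ costs $c_{at}$ and reveals $o_{at}=(\omega_{at},c_{at})$. Each box can be queried once per period. The DM ends the period by deploying one queried box, and then observes its reward.

The following conditions hold given the past and the environment's choice.

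**Assumption 1 (Independent boxes).** *The observations $o_{1t},\dots,o_{At}$ are independent, and $v_{at}:=\mathbb E[r_{at}\mid o_{1t},\dots,o_{At}]$ is a function of $o_{at}$ alone.*

**Assumption 2 (No free queries).** *For a known $\underline c\in(0,1]$, we have $\mathbb E[c_{at}]\ge\underline c$ for all $a$ and $t$.*

Assumption 1 is also made by Belloni et al. (2026). Their local-mass condition implies Assumption 2 whenever the true indices stay a fixed distance below the top of the range on which that condition is imposed. Classical feedback is the special case $\omega_{at}=r_{at}$.

### 2.1. DM's Problem and Regret

A *cascade* is a deterministic rule that maps the context and the observations made so far in the period to the next query or deployment. Its utility $U_t(\pi)$ is its expected reward minus its expected total cost under the period-$t$ law. Let $U_t^*$ be the largest utility attainable with knowledge of that law, and set
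$$\Delta_t(\pi)=U_t^*-U_t(\pi),\qquad R_T(\pi)=\mathbb E\sum_{t=1}^T\Delta_t(\pi).$$
Here the laws are those that the DM faces. The DM's regret $R_T$ is defined in the same way from its own utilities. The DM is given a finite class $\Pi$ of cascades.

## 3. Policy and Algorithm

Fix a period, condition on the past and the environment's choice, and drop $t$. The reservation index $\sigma_a\in[-1,1]$ solves $\mathbb E(v_a-\sigma_a)^+=\mathbb E c_a$. Define
$$\kappa_a=\min\{v_a,\sigma_a\},\qquad e_a=(v_a-\sigma_a)^+,\qquad K=\max_{a\in[A]}\kappa_a .$$
Then $v_a=\kappa_a+e_a$ and $\mathbb E e_a\ge\underline c$. Both $e_a$ and $K-\kappa_a$ lie in $[0,2]$. These quantities appear only in the analysis.

**Proposition 1** (Weitzman 1979, Kleinberg et al. 2016; for random costs, Belloni et al. 2026). *We have $U^*=\mathbb E K$. Any non-anticipating rule that queries the set $Q$ and deploys box $J$ has regret*
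$$\mathbb E\Big[K-v_J+\sum_{a\in Q}e_a\Big]=\mathbb E\Big[K-\kappa_J+\sum_{a\in Q\setminus\{J\}}e_a\Big].\tag{1}$$

**Moves.** A *state* $s$ is a set of queried boxes together with their observations. A *move* at $s$ has a *target* box $a$ and is of one of two kinds.

- If $a$ is in $s$, the move is a *recall*. It deploys $a$.
- Otherwise it is a *query move*. It queries $a$ and, depending on $o_a$, either deploys $a$ or *declines* it.

Let $X$ indicate that the move deploys, and let $w=Xr_a-c_a\mathbb I\{\text{query}\}$ be its payoff. Both are defined whether or not the move is executed.

Every cascade $h$ has a *pending move* $m(h,s)$ at every state. To find it, restart $h$ and answer its requests from $s$. If $h$ deploys a box before requesting a new one, the pending move recalls that box. If $h$ requests a new box $a$, the pending move queries $a$, and deploys it exactly when that would be the next action of $h$. Querying a box other than the target leaves a pending move unchanged.

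**The relay.** Let $n=\lceil(20+4\ln T)/\underline c\rceil$. Given a distribution $p$ on $\Pi$, the *relay* draws $h_1,\dots,h_{n+1}$ independently from $p$. At stage $k$, in state $s_k$, it executes $m_k=m(h_k,s_k)$. It stops at the first deployment. If nothing has been deployed after stage $n+1$, it deploys the last box queried.

**Duels.** For moves $m'$ and $m$ at $s$ with different targets, the gain from executing $m'$ before $m$ rather than after it is
$$g(m',m)=\mathbb E\big[\{w'+(1-X')w\}-\{w+(1-X)w'\}\mid s\big]=\mathbb E[Xw'-X'w\mid s].$$
For equal targets we set $g=0$. Since $h_k$ and $h_{k+1}$ are exchangeable, the relay already tries both orders, and estimating $g$ costs nothing extra. A duel has weight $\gamma(m',m)=1$ if both moves are queries, and $\gamma(m',m)=\underline c/8$ otherwise.

**Audits.** A duel cannot separate two cascades that query the same box but disagree about deploying it. Suppose that a query move at $s$ has observed $o_a$ and is about to deploy $a$. Let $s^+$ be $s$ with $o_a$ added. A cascade $h'$ *objects* if

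- $m(h',s)$ also targets $a$ but declines it, and
- $m'=m(h',s^+)$ has a target other than $a$.

The objection has *type 1* if $m'$ is a query and *type 2* if it is a recall. Its *gain* is $g(m',\text{recall of }a)$, evaluated at $s^+$. A dummy candidate $\varnothing$ never objects.

The policy runs three learners. The *actor* keeps a distribution $p$ on $\Pi$. *Auditor* $j\in\{1,2\}$ keeps a distribution $q_j$ on $\Pi\cup\{\varnothing\}$. Set
$$\beta_1=1,\qquad\beta_2=\frac{\underline c}{8n},\qquad N=|\Pi|+1,\qquad\eta=\sqrt{\frac{\ln N}{AT}}.$$

> **Algorithm 1: Relay with Duels and Audits**
>
> Start with uniform $p,q_1,q_2$. In each period:
>
> 1. **Draw.** Independently draw a uniform mode $j\in\{0,1,2\}$, stage $k\in[n]$ and sign $\xi\in\{\pm1\}$, the cascades $h_1,\dots,h_{n+1}\sim p$, and the auditors' draws $h_1'\sim q_1$ and $h_2'\sim q_2$. The actor's draw is $h_{k+1}$ if $j=0$ and $\xi=-1$, and $h_k$ otherwise. Run the relay, subject to step 3. All scores are zero unless set below.
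> 2. **Duel.** Suppose that $j=0$, stage $k$ is reached, and $m(h_k,s_k)$ and $m(h_{k+1},s_k)$ have different targets. Let $\gamma$ be their weight, and let $Y$ be the total payoff of the moves executed at stages $k$ and $k+1$. The actor scores $\xi\gamma Y$.
> 3. **Audit.** Suppose that $j\ge1$ and $h_j'$ raises a type-$j$ objection $m'$ to $m_k$, whose target is $a$. If $\xi=1$, execute $m'$, and deploy $a$ if $m'$ does not deploy. If $\xi=-1$, deploy $a$. Let $Y$ be the reward minus any cost paid for $m'$. Auditor $j$ scores $\xi Y$, and the actor scores $-\beta_j\xi Y$.
> 4. **Update.** A learner with score $y$, whose cell (defined below) has probability $P$, multiplies the weights in that cell by $\exp\{-\eta(2-y)/(4P)\}$ and renormalizes.

The actor's *proposal* is the pending move of its draw at $s_k$. An auditor's proposal is its objection in step 3. The *label* of a draw is "none" if there is no proposal. Otherwise it is the target of the proposal, together with the proposal's indicator $X$ if the proposal is executed. In a duel with $\xi=-1$, the actor's proposal counts as executed only if $m_k$ has a different target and does not deploy. The *cell* is the set of candidates that would have received the same label in place of the draw.

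### 3.1. Interchange and Regret Decomposition

For a move with target $a$, define its *loss* and its *net loss* by
$$L=X(K-\kappa_a)+(1-X)e_a\in[0,2],\qquad D=L-e_a\mathbb I\{\text{recall}\}.$$
Equivalently, $D=X(K-v_a)+e_a\mathbb I\{\text{query}\}$. By (1), the expected sum of the net losses along a search is its regret.

**Lemma 1 (Interchange).** *Let $m'$ and $m$ be moves at $s$ with different targets, and let $a$ be the target of $m$. Then*
$$g(m',m)=\mathbb E[X'D-XD'\mid s].\tag{2}$$
*If $m'$ is a query move, then*
$$g(m',m)\ge\mathbb E\big[\tfrac{\underline c}{2}L-2L'\mid s\big]-e_a\mathbb I\{m\text{ is a recall}\}.\tag{3}$$

Losses involve the unknown indices, while $g$ can be estimated from payoffs. Inequality (3) links the two: a query move with no loss beats any query move on another box by a fixed fraction of the latter's loss.

The last term of (3) is the main obstacle. The relay may hold an excellent output that a good cascade never requested, and recalling it beats that cascade. The weights $\gamma$ and $\beta_2$ are chosen so that these defeats are paid for by the earlier duel in which the output was wrongly declined.

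Sums over $k$ run over the stages $k\le n$ that the relay under $p$ reaches. Define
$$S(h)=\mathbb E\sum_k\gamma\big(m(h,s_k),m_k\big)\,g\big(m(h,s_k),m_k\big).$$
Let $\Gamma_j(h,h')$ be the expected sum over $k$ of the gain of the type-$j$ objection of $h'$ to $m(h,s_k)$, counting zero when there is none.

**Theorem 1 (Regret decomposition).** *Under Assumptions 1 and 2, for all $p,q_1,q_2$ and every cascade $\pi$, the regret of the relay is at most*
$$\frac{16n}{\underline c}\,\Psi(\pi)+\frac{192n^2}{\underline c^{2}}\,\Delta(\pi)+\frac{10}{T},\qquad\text{where}\quad\Psi(\pi)=S(\pi)+\sum_{j=1}^2\beta_j\big\{\Gamma_j(p,\pi)-\Gamma_j(\pi,q_j)\big\}.$$

Every term of $\Psi$ is evaluated on the relay's own states. The DM therefore never needs to reproduce a complete search of $\pi$, which is why the exponential dependence on $A$ disappears.

## 4. Results under an Arbitrary Class of Cascades

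Up to scaling, $\Psi(\pi)$ is a weighted sum of the three learners' regrets against $\pi$. Each learner is a copy of EXP4 whose arms are the labels. For a given learner, let $y_t$ be its score in period $t$. Let $y_t(h)$ be the score it would have received had its draw been $h$, with everything else held fixed.

**Lemma 2.** *For each learner and each of its candidates $h$, we have $\mathbb E\sum_t\{y_t(h)-y_t\}\le8\sqrt{AT\ln N}$.*

**Theorem 2 (Oracle inequality).** *Under Assumptions 1 and 2, for every finite class $\Pi$, Algorithm 1 satisfies*
$$R_T\le\frac{192\,n^2}{\underline c^{2}}\min_{\pi\in\Pi}R_T(\pi)+\frac{2305\,n^2}{\underline c}\sqrt{AT\ln(|\Pi|+1)},\qquad n=\Big\lceil\frac{20+4\ln T}{\underline c}\Big\rceil .$$

The comparator enters only through its expected utility. It need not be an index rule, and it need not behave sensibly on histories that it does not generate. The leading factor depends on neither $A$ nor $\Pi$.

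### 4.1. Regret under Index and Reward Models

Suppose that $\sigma_{at}=\sigma_a^*(x_t)$ and $v_{at}=\mu^*(x_t,\omega_{at})$. Let $\mathcal H$ be any class of tuples $(\sigma_1,\dots,\sigma_A,\mu)$, with covering number $\mathcal N(\varepsilon)$ in the supremum norm.

**Corollary 1.** *Suppose that Assumptions 1 and 2 hold, the true tuple is within $\varepsilon_0$ of a member of $\mathcal H$, and $\varepsilon+\varepsilon_0\le\underline c/4$. Algorithm 1, run on the Weitzman rules of an $\varepsilon$-cover, has*
$$R_T=\widetilde O\Big(\underline c^{-5}(\varepsilon+\varepsilon_0)T+\underline c^{-3}\sqrt{AT\ln(1+\mathcal N(\varepsilon))}\Big).$$

For fixed $\underline c$, a well-specified model that is Lipschitz in $W$ bounded parameters thus has regret $\widetilde O(\sqrt{AWT})$. This includes neural networks with bounded inputs and weights. For generalized linear models of dimensions $d_\mu$ and $d_\sigma$, the rate is $\widetilde O(\sqrt{A(d_\mu+Ad_\sigma)T})$. The bound of Belloni et al. (2026) is $\widetilde O([d_\mu+A(d_\sigma+\sqrt{d_\mu d_\sigma})]\sqrt T)$. Ours needs neither independent contexts nor anti-concentration, but it enumerates a cover, which their policy avoids.

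## 5. Lower Bounds

Routing is the special case with unit costs and uninformative outputs. Agarwal et al. (2012, Theorem 5.1) show that it forces regret $\Omega(\sqrt{AT\ln N/\ln A})$ for some class of at most $N$ policies containing an optimal one, when $A\le N$ and $T\ge A\ln N/\ln A$. For fixed $\underline c$, the second term of Theorem 2 is therefore optimal up to logarithms. The next result concerns the remaining features of the theorem.

**Theorem 3.** *For every integer $k\ge2$ there is $b_k>0$ with the following property. Let $A\ge k2^{k+3}+2$, $\underline c\le1/8$ and $\tau=\min\{T^{2/3},\sqrt{A^kT}\}$. There is a class with $|\Pi|\le A^k$ such that, for every policy, each of the following environments exists.*

*(i) Assumptions 1 and 2 hold, and*
$$R_T\ge\frac{1}{16k\underline c}\min_{\pi\in\Pi}R_T(\pi)+b_k\tau .$$

*(ii) The periods are i.i.d. and expected costs are at least $1/4$, but the boxes are correlated. Some member of $\Pi$ is optimal among all cascades, and $R_T\ge b_k\tau$.*

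*(iii) Assumptions 1 and 2 hold, some member of $\Pi$ has zero regret, and $R_T\ge b_k\min\{\tau,\sqrt{AT}/\underline c\}$.*

*In all three environments, querying a box reveals its reward.*

At $T=A^{3k}$ we have $\tau=T^{2/3}=\sqrt{A^kT}$, and $k$ is arbitrary. Hence no remainder of the form $\mathrm{poly}(A,\log|\Pi|,\log T)\sqrt T$ is possible with leading factor one, or without Assumption 1, or without Assumption 2. Taking $k=2$ shows that both coefficients in Theorem 2 must grow at least like $1/\underline c$, up to logarithms.

## 6. Conclusion

With independent boxes and priced queries, learning to cascade needs no model of outputs, indices or rewards. It is enough that one candidate cascade is good, and the dependence on $A$, $T$ and $|\Pi|$ is then that of routing. Three questions remain open: the exact dependence on $\underline c$, efficient implementations for large structured classes, and the extension to boxes with several stages of inspection.

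---

# Electronic Companion

## EC.1. Proofs for Section 3

All states are reached by non-anticipating rules. Given the state and the DM's randomization, the unqueried observations therefore keep their product law.

**Proof of Lemma 1.** Condition on $s$, and let $b$ be the target of $m'$. Assumption 1 gives $\mathbb E[XX'r_b]=\mathbb E[XX'v_b]$. If $m'$ is a query, then $X$ is independent of $o_b$, so $\mathbb E[Xc_b]=\mathbb E[Xe_b]$. For either kind of move, therefore,
$$\mathbb E[Xw']=\mathbb E[X(X'K-D')].$$
Subtracting the same identity with the two moves exchanged proves (2).

Now let $m'$ be a query, so that $D'=L'$. Since $e_b\le2$ and $(1-X')e_b\le L'$, we have $X'\ge(e_b-L')/2$. With $0\le L\le2$, this gives $X'L\ge e_bL/2-L'$.

Let $\bar L$ be obtained from $L$ by replacing $\kappa_b$ with $\sigma_b$ inside $K$. Then $\bar L$ is independent of $o_b$, and $\bar L\ge L$, with equality when $e_b>0$. Hence
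$$\mathbb E[e_bL]=\mathbb E[e_b]\,\mathbb E[\bar L]\ge\underline c\,\mathbb E L.$$
Inequality (3) follows from (2), because $X'D\ge X'L-e_a\mathbb I\{m\text{ is a recall}\}$ and $XD'\le L'$. ∎

Run the comparator $\pi$ on its own, on the same realized observations as the relay. Suppose that it queries $b_1,\dots,b_\nu$ and deploys $J^\circ$. Say that $\pi$ *declines* $b_i$ if its next action is not to deploy $b_i$. Define
$$\Lambda=K-\kappa_{J^\circ}+\sum_{b\text{ declined by }\pi}e_b,\qquad\lambda=\mathbb E\Lambda .$$
Every pending move of $\pi$ is either one of the query moves of this run or the recall of $J^\circ$. Its loss is therefore at most $\Lambda$.

**Lemma EC.1.** $\lambda\le3\Delta(\pi)/\underline c$.

**Proof.** By (1), $\lambda\le\Delta(\pi)+\mathbb E[e_{J^\circ}\mathbb I\{J^\circ\text{ is declined}\}]$. A box that is declined and later deployed is not the last one queried. The second term is thus at most
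$$\mathbb E\sum_{i<\nu}e_{b_i}\le\frac1{\underline c}\,\mathbb E\sum_{i<\nu}e_{b_i}e_{b_{i+1}}\le\frac2{\underline c}\,\mathbb E\sum_{i<\nu}\min\{e_{b_i},e_{b_{i+1}}\}.$$
The first inequality holds because $b_{i+1}$ is chosen before its observation is seen. Charge each consecutive pair to its member farther from $J^\circ$ in the query order. No box is charged twice, and $J^\circ$ is never charged. By (1), the last expectation is at most $\Delta(\pi)$. ∎

**Proof of Theorem 1.** Let $a_k,X_k,L_k,D_k$ be the target, indicator, loss and net loss of $m_k$. Let $m_k^\circ=m(\pi,s_k)$ have indicator $X_k^\circ$, and put $D^\circ=K-v_{J^\circ}$. Partition the reached stages $k\le n$ into four groups, and attach a quantity to each.

| Group | $m_k^\circ$ | $m_k$ | Quantity |
|---|---|---|---|
| $\mathcal K_1$ | query | query, other target | $\ell_1=\mathbb E\sum_{\mathcal K_1}L_k$ |
| $\mathcal K_2$ | query | recall | $\ell_2=\mathbb E\sum_{\mathcal K_2}L_k$ |
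| $\mathcal K_3$ | query | query, same target | $\ell_3=\mathbb E\sum_{\mathcal K_3}X_k(1-X_k^\circ)L_k$ |
| $\mathcal K_4$ | recall | any | $\ell_4=\mathbb E\sum_{\mathcal K_4}(D_k-X_kD^\circ)$ |

The group of stage $k$ is determined by $s_k$ and $h_k$. Once the state contains $b_1,\dots,b_\nu$, it always does, so $\mathcal K_4$ is a final segment of the stages.

Call a stage in $\mathcal K_3$ a *miss* if $X_k=0$ and $X_k^\circ=1$. A miss has $a_k=J^\circ$, and all later stages lie in $\mathcal K_4$. Put $Z=\Lambda+\sum_{\mathcal K_1}L_k$, so that $\mathbb EZ=\lambda+\ell_1$. Then
$$e_{a_k}\le Z\quad\text{if }k\notin\mathcal K_4,\ X_k=0\text{ and }k\text{ is not a miss.}\tag{4}$$
Indeed, either $k\in\mathcal K_1$ and $e_{a_k}=L_k$, or $\pi$ also declines $a_k$. In particular, at a stage outside $\mathcal K_4$, every box $a$ already in the state has $e_a\le Z$.

*Step 1: the regret of the relay.* Let $J$ be the box that the relay deploys. Let $\mathcal R\ge0$ be the random variable inside (1) for the relay, and let $\mathcal T$ be the event that stage $n+1$ is reached. Since $K-v_J\le1$ and $e_a\le2$, we have $\mathcal R\le\sum_kD_k+3\,\mathbb I\{\mathcal T\}$.

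Use $D_k\le L_k$ on $\mathcal K_2$, and remove the terms counted in $\ell_1,\dots,\ell_4$. What remains of $\sum_kD_k$ is
$$\sum_{k\in\mathcal K_3:\,X_k=X_k^\circ}L_k+e_{J^\circ}\mathbb I\{\text{a miss occurs}\}+D^\circ\,\mathbb I\{\text{the relay deploys in }\mathcal K_4\}.$$
We claim that this is at most $\Lambda+2\,\mathbb I\{\mathcal T\}$. The stages with $X_k=X_k^\circ=0$ contribute $e_b$ for distinct boxes $b$ declined by $\pi$. The other terms depend on how the relay ends.

- If it deploys at a stage outside $\mathcal K_4$, no miss occurred, and they total at most $K-\kappa_{J^\circ}$.
- If it deploys in $\mathcal K_4$, they total at most $e_{J^\circ}+D^\circ=K-\kappa_{J^\circ}$.
- On $\mathcal T$, they total at most $2$.

This proves the claim, and hence $\mathbb E\mathcal R\le\ell_1+\ell_2+\ell_3+\ell_4+\lambda+5\,\mathbb P(\mathcal T)$.

On $\mathcal T$, the first $n$ moves are queries, and $F=\sum_{k\le n}e_{a_k}$ satisfies $\mathcal R\ge F-2$. Markov's inequality gives $\mathbb P(\mathcal T,F>12)\le\mathbb E\mathcal R/10$. Since $\exp(-y/2)\le1-0.3y$ on $[0,2]$, conditioning stage by stage gives
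$$\mathbb E[\exp(-F/2)\,\mathbb I\{\mathcal T\}]\le(1-0.3\underline c)^n.$$
Thus $\mathbb P(\mathcal T,F\le12)\le\exp(6-0.3\underline cn)\le1/T$. Rearranging,
$$\mathbb E\mathcal R\le2(\ell_1+\ell_2+\ell_3+\ell_4+\lambda)+10/T.\tag{5}$$

*Step 2: a lower bound on $\ell_4$.* The sum that defines $\ell_4$ equals the sum of $e_a$ over the boxes queried in $\mathcal K_4$, plus $v_{J^\circ}-v_J$ if the relay deploys in $\mathcal K_4$. It can be negative only when the relay deploys some $J\ne J^\circ$ in $\mathcal K_4$. In that case $v_{J^\circ}\ge K-\Lambda$ and $v_J\le K+e_J$. Either $J$ was queried in $\mathcal K_4$, so that $e_J$ cancels, or $e_J\le Z$ by (4). The sum is therefore always at least $-\Lambda-Z$, and
$$\bar\ell_4:=\ell_4+\ell_1+2\lambda\ge0 .$$

*Step 3: duels.* Condition on $s_k$ and $h_k$. In $\mathcal K_1$ and $\mathcal K_2$, apply (3) with $L'\le\Lambda$. There is at most one stage in $\mathcal K_2$, and it has $e_{a_k}\le Z$. Stages in $\mathcal K_3$ contribute zero. In $\mathcal K_4$, identity (2) gives $g(m_k^\circ,m_k)=\mathbb E[D_k-X_kD^\circ\mid s_k,h_k]$. This also holds for equal targets, since both sides then vanish. Therefore
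$$\begin{aligned}S(\pi)&\ge\frac{\underline c}2\ell_1+\frac{\underline c}8\Big(\frac{\underline c}2\ell_2-\ell_1-\lambda+\ell_4\Big)-2n\lambda\\&=\frac{\underline c}4\ell_1+\frac{\underline c^2}{16}\ell_2+\frac{\underline c}8\bar\ell_4-\Big(2n+\frac{3\underline c}8\Big)\lambda .\end{aligned}\tag{6}$$

*Step 4: objections by $\pi$.* The cascade $\pi$ can object only on the event $H$ that the relay deploys at a stage $k\in\mathcal K_3$ with $X_k^\circ=0$. On $H$, $\pi$ declines $J$, so $K-\kappa_{J^\circ}+e_J\le\Lambda$. Split $H$ into $H_1$ and $H_2$ according to whether $m(\pi,s_k^+)$ is a query or a recall. Put $\ell_{3j}=\mathbb E[(K-\kappa_J)\mathbb I\{H_j\}]$, so that $\ell_3=\ell_{31}+\ell_{32}$.

On $H_1$, inequality (3) at $s_k^+$ bounds the gain below by the conditional expectation of $\frac{\underline c}2(K-\kappa_J)-3\Lambda$. On $H_2$, the gain is
$$v_{J^\circ}-v_J\ge\kappa_{J^\circ}-\kappa_J-e_J\ge K-\kappa_J-\Lambda.$$
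This includes the case $J^\circ=J$, where there is no objection and the gain is zero. Thus
$$\Gamma_1(p,\pi)\ge\tfrac{\underline c}2\ell_{31}-3\lambda,\qquad\Gamma_2(p,\pi)\ge\ell_{32}-\lambda .\tag{7}$$

*Step 5: objections to $\pi$.* An objection $m'$ to $m_k^\circ$ requires that $m_k^\circ$ query and deploy $J^\circ$, so $k\notin\mathcal K_4$. By (2), its gain is the conditional expectation of $X'D^\circ-D'$, and $X'D^\circ\le\Lambda$. For type 1, $D'\ge0$. For type 2, the recalled box lies in $s_k$, so $D'\ge-Z$. Summing over at most $n$ stages,
$$\Gamma_1(\pi,q_1)\le n\lambda,\qquad\Gamma_2(\pi,q_2)\le n(\ell_1+2\lambda).\tag{8}$$

*Step 6: conclusion.* Combine (6)–(8), using $\beta_2n=\underline c/8$ and $n\ge20/\underline c$. This gives
$$\begin{aligned}\Psi(\pi)&\ge\frac{\underline c}8\ell_1+\frac{\underline c^2}{16}\ell_2+\frac{\underline c}2\ell_{31}+\beta_2\ell_{32}+\frac{\underline c}8\bar\ell_4-(3n+4)\lambda\\&\ge\beta_2(\ell_1+\ell_2+\ell_3+\bar\ell_4)-4n\lambda .\end{aligned}$$
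Since $\ell_4+\lambda\le\bar\ell_4$, inequality (5) yields $\mathbb E\mathcal R\le(2/\beta_2)\{\Psi(\pi)+4n\lambda\}+10/T$. Lemma EC.1 completes the proof. ∎

## EC.2. Proofs for Section 4

**Proof of Lemma 2.** Fix a learner and write $p_t$ for its distribution. Condition on the past, on the period's observations and rewards for all boxes, and on all of the DM's randomization except this learner's draw. The draw still has law $p_t$, and $s_k$ does not depend on it.

Whether a proposal is executed depends on the draw only through its target. The label is thus a fixed function of the draw. It takes at most $2A$ values; for an auditor these are "none" and at most two for each target other than $a_k$. By steps 2 and 3, the score is a function of the label and lies in $[-2,2]$. The DM can compute the realized cell, because targets depend only on observed states, and $X$ enters the label only when the target has been observed.

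Put $f_t(h)=\{2-y_t(h)\}/4\in[0,1]$. With $C_t$ the realized cell, put $\hat f_t(h)=f_t(h)\mathbb I\{h\in C_t\}/p_t(C_t)$. Then $\hat f_t(h)$ is unbiased for $f_t(h)$. Moreover, $\mathbb E\sum_hp_t(h)\hat f_t(h)^2\le\mathbb E[1/p_t(C_t)]\le2A$.

Step 4 is the exponential-weights update for the nonnegative losses $\hat f_t$. Its standard guarantee is
$$\sum_t\sum_{h'}p_t(h')\hat f_t(h')-\sum_t\hat f_t(h)\le\frac{\ln N}\eta+\frac\eta2\sum_t\sum_{h'}p_t(h')\hat f_t(h')^2 .$$
The right side has expectation at most $2\sqrt{AT\ln N}$. Multiplying by $4$ proves the lemma. ∎

**Proof of Theorem 2.** Fix $\pi\in\Pi$ and put $\rho=8\sqrt{AT\ln N}$.

In a duel, let $m'$ be the actor's proposal and $m$ the other pending move at $s_k$. Executing one leaves the other unchanged. Hence $Y=w'+(1-X')w$ if $\xi=1$, and $Y=w+(1-X)w'$ if $\xi=-1$. So $\xi Y$ has mean $g(m',m)/2$. Likewise, in an audit, $\xi Y$ has mean equal to half the gain of the objection.

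Each pair $(j,k)$ has probability $1/(3n)$. The expected scores of a candidate $h$ for the actor and for auditor $j$ are therefore
$$\frac{S(h)-\sum_j\beta_j\Gamma_j(h,q_j)}{6n}\qquad\text{and}\qquad\frac{\Gamma_j(p,h)}{6n}.$$
Since $g$ is antisymmetric and $\gamma$ is symmetric, $S(p)=0$. Consequently, $\Psi(\pi)/(6n)$ equals the actor's expected one-period regret against $\pi$, plus the $\beta_j$-weighted sum of the auditors' regrets against $\pi$. Lemma 2 gives $\mathbb E\sum_t\Psi_t(\pi)\le18n\rho$.

Algorithm 1 departs from the relay only in an audit with $\xi=1$. Its expected utility is thus that of the relay plus $\sum_j\Gamma_j(p,q_j)/(6n)$, which is the sum of the auditors' expected scores. By Lemma 2 with $h=\varnothing$, these sum to at least $-2\rho$ over the horizon. Theorem 1 now gives
$$R_T\le\frac{192n^2}{\underline c^2}R_T(\pi)+\frac{288n^2}{\underline c}\rho+2\rho+10 .$$
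The claim follows because $n\ge20$ and $\rho\ge8$. ∎

**Proof of Corollary 1.** Some element of the cover gives estimates $\hat\sigma_a$ and $\hat v_a$ with errors at most $\epsilon=\varepsilon+\varepsilon_0$. Its Weitzman rule queries in decreasing order of $\hat\sigma_a$, stops when the best $\hat v_a$ reaches the next index, and deploys that best box $J$. Hence $J$ maximizes $\min\{\hat v_a,\hat\sigma_a\}$ over all boxes, and every other queried box has $\hat v_a\le\hat\sigma_a$.

It follows that $K-\kappa_J\le2\epsilon$, and that $e_a\le2\epsilon$ for $a\in Q\setminus\{J\}$. By (1), the rule has regret $\Delta\le2\epsilon\,\mathbb E|Q|$. Its expected cost is at least $\underline c\,\mathbb E|Q|$ and at most $1-U^*+\Delta\le2+\Delta$. Since $\epsilon\le\underline c/4$, we get $\Delta\le8\epsilon/\underline c$. Now apply Theorem 2. ∎

## EC.3. Proofs for Section 5

**Proof of Theorem 3.** One construction serves all three parts.

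*Construction.* There are $A'=A-2$ *key* boxes and two *answer* boxes, labeled $\pm1$. The parameters are a set $I$ of $k$ keys, $\theta\in(0,1/2]$, $\epsilon\in(0,1/4]$ and $\delta\in\{0,1\}$. Put $M=\binom{A'}k$.

In each period, the environment secretly draws, for every key, a sign $z_a\in\{\pm1\}$ and a success probability $y_a\in\{\theta,1\}$, all uniformly and independently. Let $B$ be the event that $y_a=\theta$ for all $a\in I$, and put $z_I=\prod_{a\in I}z_a$. Given these variables, the boxes are independent and behave as follows.

- Key $a$ succeeds with probability $y_a$. Answer boxes always succeed.
- A failure has reward $0$ and cost $0$, and its output shows $z_a$.
- A success has reward $1$ and a Bernoulli cost, and its output shows only that it is a success.
- On $B$, the mean cost of a success is $1/2-\epsilon iz_I$ for answer $i$, and $1/2-\delta\epsilon$ for a key in $I$. In all other cases it is $1/2$.

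Assumptions 1 and 2 hold with $\underline c=\theta/4$. The index of a box is one minus the mean cost of its success. Hence $U^*=1/2+\epsilon\,\mathbb I\{B\}$.

Let $\pi_I$ query the keys in $I$ in increasing order and deploy the first success. If all of them fail, it queries and deploys answer $z_I$. Let $\Pi$ consist of these $M$ cascades. Then
$$R_T(\pi_I)=2^{-k}\epsilon(1-\delta)\{1-(1-\theta)^k\}T\le2^{-k}(1-\delta)k\theta\epsilon T.\tag{9}$$

*Utility of a policy.* We may assume that the policy searches until its first success and deploys a success. A policy that stops earlier does better by deploying an answer box and ignoring what it sees there. The choice of deployment reveals nothing.

Given the earlier observations and the identity of the period's first success, the cost of that success is Bernoulli with some mean $1/2-u$. There are three cases.

- (a) The first success is a key $a\in I$. Then $|u|\le\delta\theta\epsilon$, because $\mathbb P(y_a=\theta\mid\text{success})\le\theta$.
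- (b) It is an answer box, and all keys in $I$ have been queried. Then $|u|$ is $\epsilon$ times the conditional probability of $B$.
- (c) Otherwise $u=0$. For an answer box, this holds because some sign in $I$ is unobserved and independent of $B$.

The first query after a success costs at least $1/16$ in conditional expectation. This is clear for an answer box. For a key, the one success cost observed so far has likelihood in $[1/4,3/4]$, so $y_a=1$ still has conditional probability at least $1/4$.

Let $N_1$ and $N_2$ count the periods in cases (a) and (b), so that $N_1+N_2\le T$. Let $N_3$ count the periods with a query after a success. Then
$$R_T\ge2^{-k}\epsilon T-\epsilon\,\mathbb E_I[N_1+N_2]+\mathbb E_I[N_3]/16 .$$
Define a truncated policy that behaves identically until $N_3$ reaches $\lceil16\epsilon T\rceil$, and in later periods never queries after a success. Denote its counts by $N_i'$. If the threshold is reached, then $N_3/16\ge\epsilon(N_1+N_2)$. If it is not, the two policies agree. Hence
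$$R_T\ge2^{-k}\epsilon T-\epsilon\,\mathbb E_I[N_1'+N_2'].\tag{10}$$

*Information.* Let $P_I$ be the law of the truncated policy's history, including its randomization. Let $P_0$ be this law when $\epsilon=0$; it does not depend on $I$. Within a period, the two laws agree until the cost of the first success is revealed. That cost contributes $-\frac12\ln(1-4u^2)\le3u^2$ to the Kullback–Leibler divergence.

The likelihood ratio of a period's record is an average of products of at most $k+2$ factors in $[1-2\epsilon,1+2\epsilon]$. Up to the first success there is at most one such factor. The conditional log-likelihood ratio of the rest of the period is therefore at most $4(k+3)\epsilon$ in absolute value. By Hoeffding's lemma, the rest of the period contributes at most $8(k+3)^2\epsilon^2$, and it contributes nothing if no further query is made. The chain rule gives
$$\mathrm{KL}(P_0\|P_I)\le\epsilon^2\,\mathbb E_0\big[3\delta\theta^2N_1'+3N_2'+8(k+3)^2N_3'\big].$$

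Now average over $I$. The average of $\mathbb E_0N_1'$ is at most $kT/A'$. The number $V$ of failures before the first success satisfies $\mathbb P(V\ge i)\le2^{-i}$, so
$$\mathbb E\binom Vk\le\sum_{i\ge k}\binom{i-1}{k-1}2^{-i}=1 .$$
The average of $\mathbb E_0N_2'$ is thus at most $T/M$. Also $N_3'\le16\epsilon T+1$. Choose
$$\epsilon=\alpha_k\min\Big\{T^{-1/3},\ \sqrt{M/T},\ \theta^{-1}\sqrt{A'/T}\Big\},$$
omitting the third entry when $\delta=0$. For $\alpha_k\le1/4$, the average divergence is at most $C_k\alpha_k^2$, where $C_k$ depends only on $k$.

By the inequalities of Pinsker and Jensen, the average of $\mathbb E_I[N_1'+N_2']$ is at most
$$T\big(k/A'+1/M+\alpha_k\sqrt{C_k/2}\big).$$
Since $A'\ge k2^{k+3}$, this is at most $2^{-k-1}T$ for small enough $\alpha_k$. By (10), some $I$ has
$$R_T\ge2^{-k-1}\epsilon T.\tag{11}$$

*The three parts.* Note that $A'\ge A/2$ and $M\ge(A/2k)^k$.

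For (i), take $\delta=0$ and $\theta=4\underline c$. By (9) and (11), $R_T-R_T(\pi_I)/(4k\theta)\ge2^{-k-2}\epsilon T$.

For (ii), take $\delta=0$ and $\theta=1/(4k)$, and integrate out the hidden variables. The periods are then i.i.d., and all expected costs are at least $1/4$. By cases (a)–(c), every cascade has utility at most
$$\tfrac12+\epsilon\,\mathbb P(B\text{ holds and all keys in }I\text{ fail}),$$
and $\pi_I$ attains this value. By (9) and (11), the policy falls short of $\pi_I$ by at least $2^{-k-2}\epsilon T$.

For (iii), take $\delta=1$ and $\theta=4\underline c$. Then $R_T(\pi_I)=0$ by (9), and (11) gives the bound. ∎
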